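\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{An empirical likelihood approach to optimal inference in voluntary samples without identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider inference for a finite population mean from a voluntary sample under a parametric nonignorable selection model. The usual linearization theory needs an identified model parameter and a nonsingular Jacobian. We remove both conditions for bounded outcomes and analytic selection models, such as the logistic model. The proposed empirical likelihood confidence limits keep their level for every finite population and sample size. Under every superpopulation with nondegenerate outcomes, each limit exceeds the sharp identification bounds by $O_p(n^{-\kappa/2})$, where $\kappa\in(0,1]$ is an unknown rational number, and no valid limit has a better rate under that superpopulation. In the regular case the same limits have a linearization with the semiparametric efficient variance and are asymptotically most accurate. No outcome model or smoothness in the covariates is needed, and the sampling fraction may tend to zero.
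\end{abstract}

\section{Introduction}

Confidence statements from a probability sample can be justified by its known design. In a voluntary sample the units select themselves, and the decision to take part may depend on the study variable even after the auxiliary variables are accounted for. The missing at random assumption of \citet{rubin1976} then fails. A common remedy is to specify a parametric propensity score (PS) model and estimate its parameter by calibration \citep{kott2010,wang2014}.

Building on \citet{qin2002}, \citet{kim2023} combine such a model with empirical likelihood (EL) weighting. Their main result is a linearization of the EL estimator, which yields a variance estimator and a normal confidence interval. It requires a unique solution of the calibration equation and a nonsingular Jacobian, and the weights use a fitted outcome model for the participants. The efficiency bound for this problem goes back to \citet{rotnitzky1997}. It is attained by \citet{morikawa2021} and \citet{ai2020}, again under identification and rank conditions. \citet{li2023} allow an unidentified mechanism, under a condition that keeps the mean identified.

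Whether these conditions hold depends on the unknown population, and normal intervals can lose their coverage when the conditions fail or nearly fail \citep{dufour1997}. See \citet{bucker2026} for the case of a weak nonresponse instrument. The methods of \citet{chaudhuri2011} and \citet{andrews2018} are asymptotically valid under weak identification and agree with standard methods under strong identification. Rates in irregular problems are available under additional structure. \citet{rotnitzky2000} treat identified, fully parametric models whose information matrix has corank one, and \citet{cht2007} obtain upper bounds for set estimation from an assumed polynomial minorant. Separately, intervals with finite-sample coverage and asymptotically normal length are known for a bounded mean \citep{romano2000,ming2026,martinez2026}, where there is no unknown selection mechanism.

In this paper we construct one pair of confidence limits with three properties.
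\begin{enumerate}
\item They keep their level for every finite population, every sample size and every value of the PS parameter (Theorem~\ref{thm:cover}).
\item Without any identification or rank condition, they have the best possible rate under each superpopulation separately (Theorem~\ref{thm:rate}). The calibration equations may have one solution, several, or a continuum, with singularities of any order.
\item Under the identification and rank conditions of \citet{kim2023}, and under weaker ones that allow several solutions, they have a linearization with the smallest possible variance (Theorem~\ref{thm:eff}).
\end{enumerate}
To our knowledge, neither the second property nor the combination of the first and third has been obtained for nonignorable selection. The efficient variance itself is not new.

Section 2 gives the setup, and Section 3 describes what the data reveal about the PS parameter. Section 4 contains the method and the main theorems. Section 5 shows that arbitrarily slow polynomial rates occur in an identified logistic model. Section 6 treats several candidate models, and Section 7 discusses limitations. The proofs are in the Appendix.

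\section{Basic setup}

The population consists of $N$ units with values $(\bx_i,y_i)\in\mathcal X\times[0,1]$, where $\mathcal X\subset\mathbb R^p$. Every $\bx_i$ is known. The outcome $y_i$ is recorded for $i\in S=\{i:\delta_i=1\}$, and the target is $\theta_N=N^{-1}\sum_{i=1}^Ny_i$. Given the population, the indicators $\delta_i$ are independent with $\Pr(\delta_i=1)=\pi_i(\phi_0)$ for an unknown $\phi_0\in\Phi$, where
\begin{equation}
\pi_i(\phi)=f_N/w(\bx_i,y_i;\phi).
\label{model}
\end{equation}
The function $w$ and the number $f_N\in(0,1]$ are specified by the analyst. The choice $f_N=1$ gives the model of \citet{kim2023}, and $f_N\to0$ describes a small sampling fraction. We put $n=Nf_N$, which has the order of $E|S|$, and write $w_\phi=w(\cdot,\cdot;\phi)$ and $w_0=w_{\phi_0}$.

\begin{assumption}\label{a1}
The set $\Phi\subset\mathbb R^q$ is a compact rectangle with nonempty interior, and $1<\underline w\le w_\phi\le\bar w$ for $\phi\in\Phi$, with $\bar w$ known. There is a bounded open set $\cO\subset\mathbb C^q$ containing $\Phi$ such that $w$ extends to a bounded measurable function on $\mathcal X\times[0,1]\times\cO$ that is holomorphic in $\phi$.
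\end{assumption}

Assumption~\ref{a1} concerns only the model that the analyst writes down. It holds for logistic and probit models with bounded regressors.

Fix $\alpha\in(0,1/2)$. Let $\Psi$ be the standard normal distribution function and $z_\alpha=\Psi^{-1}(1-\alpha)$. A possibly randomized function $\check\theta$ of $(\bx_i,\delta_i,\delta_iy_i)_{i\le N}$ is a \emph{valid lower limit} if
\begin{equation}
\Pr(\check\theta>\theta_N)\le\alpha\quad\text{for every finite population and every }\phi_0\in\Phi .
\label{valid}
\end{equation}
An upper limit is one minus the lower limit computed with $1-y$ as the study variable. The two limits form an interval of level $1-2\alpha$, so it is enough to discuss lower limits. To compare valid limits we use the following framework.

\begin{assumption}\label{a2}
The pairs $(\bx_i,y_i)$ are independent copies of $(X,Y)\sim P$, where $E\{\Var(Y\mid X)\}>0$. The pair $(P,\phi_0)$ is fixed, $f_N\to f\in[0,1]$, and $n\to\infty$.
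\end{assumption}

We write $\|\cdot\|$ for the norm of $L^2(P_X)$ and $|\cdot|$ for the Euclidean norm. We fix calibration functions $b_1,b_2,\ldots$ on $\mathcal X$, with $|b_j|\le1$, whose span is dense in $L^2(P_X)$. The indicators of rectangles with rational corners have this property for every $P_X$. Preferred benchmarking variables, scaled to $[-1,1]$, can be listed first.

\section{Identification under a parametric PS model}

Define
\[
m_\phi(\bx)=E(w_\phi/w_0\mid X=\bx)-1,\qquad \theta(\phi)=E(Yw_\phi/w_0),\qquad \mu_j(\phi)=E\{m_\phi(X)b_j(X)\}.
\]
Since $m_\phi(X)=E\{\delta/\pi(\phi)-1\mid X\}$ and $\theta(\phi)=E\{\delta Y/\pi(\phi)\}$, these functions are determined by the distribution of the observed data.

Let $\Phi_I=\{\phi\in\Phi:\|m_\phi\|=0\}$. For $\phi\in\Phi_I$, the formula $\rd P_\phi=(w_\phi/w_0)\,\rd P$ defines a probability law, and $(P_\phi,\phi)$ generates the same observed data as $(P,\phi_0)$. Comparing the laws of the sampled units and of $X$ shows that every observationally equivalent pair has this form. Hence
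\[
\theta_L=\min_{\phi\in\Phi_I}\theta(\phi)
\]
is the sharp lower bound for $E(Y)$. It equals $E(Y)$ when the mean is identified.

The difficulty of inference about $\theta_L$ is measured by
\begin{equation}
\omega(t)=t+\max\{\theta_L-\theta(\phi):\phi\in\Phi,\ \|m_\phi\|\le t\},
\label{modulus}
\end{equation}
a local version of the modulus of continuity of \citet{donoho1991}.

\begin{lemma}\label{lem:finite}
Under Assumption~\ref{a1}, for every $(P,\phi_0)$ there are finite constants $J$ and $C$ such that
\begin{equation}
\max_{j\le J}|\mu_j(\phi)|\le\|m_\phi\|\le C\max_{j\le J}|\mu_j(\phi)|\qquad\text{for all }\phi\in\Phi .
\label{finite}
\end{equation}
There is also a rational number $\kappa\in(0,1]$ such that $\omega(t)/t^\kappa$ is bounded away from zero and infinity on $(0,1]$.
\end{lemma}

The proof is in Appendix A. A fixed finite set of instruments can lose identification \citep{dominguez2004}. Inequality (\ref{finite}) says that, for each $P$, finitely many calibration constraints recover the whole conditional restriction up to a constant factor. Because $J$ is unknown, our method uses a growing number of constraints. Reduction to finitely many generators of an ideal of analytic functions is an idea also used in singular learning theory \citep{watanabe2009}.

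We call $\theta_L$ \emph{regular} if the following conditions hold:
\begin{enumerate}
\item[(i)] the minimizer $\phi_L$ of $\theta(\phi)$ on $\Phi_I$ is unique and lies in the interior of $\Phi$;
\item[(ii)] $E_L(\bar\bd\bar\bd')$ is nonsingular, where $E_L$ is expectation under $P_{\phi_L}$, $\bd=\partial\log w_\phi/\partial\phi$ at $\phi_L$, and $\bar\bd=E_L(\bd\mid X)$.
\end{enumerate}
The conditions of \citet{kim2023} are that the population calibration equation has a unique solution and that its Jacobian is nonsingular. For interior $\phi_0$ they imply (i) and (ii), with $\Phi_I=\{\phi_0\}$.

In the regular case, put $v=w_{\phi_L}-f$ and $\bar v=E_L(v\mid X)$. For a function $a=a(X)$, let
\[
V(a)=E_L\{v\,(Y-a)^2\},\qquad G(a)=E_L\{\bd\,(Y-a)\}.
\]
These are the scaled variance of the difference estimator with predictor $a$ and the derivative of its mean with respect to $\phi$. With $a^0=E_L(vY\mid X)/\bar v$, define
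\begin{equation}
\gamma=\{E_L(\bar\bd\bar\bd'/\bar v)\}^{-1}G(a^0),\qquad a^*=a^0+\gamma'\bar\bd/\bar v,\qquad V^*=V(a^*).
\label{astar}
\end{equation}
Since $v\ge\underline w-1$, the function $a^*$ is bounded, and $V^*>0$ under Assumption~\ref{a2}. Substitution gives
\begin{equation}
G(a^*)=0,\qquad E_L\{v\,(Y-a^*)+\gamma'\bd\mid X\}=0,
\label{foc}
\end{equation}
and therefore
\begin{equation}
V(a)=V^*+E_L\{\bar v\,(a-a^*)^2\}-2\gamma'G(a).
\label{pyth}
\end{equation}
Thus $a^*$ minimizes $V(a)$ subject to $G(a)=0$. When $f_N=1$ and $\Phi_I=\{\phi_0\}$, the sum $\Var(Y)+V^*$ is the known efficiency bound for $E(Y)$ \citep{rotnitzky1997,morikawa2021}.

\section{Empirical likelihood method}

To motivate the method, suppose that the $\pi_i$ are known and that we wish to test a value $T$ of a total $\sum_{i=1}^Nr_i$. Following the scale-load idea of \citet{hartley1968}, let sampled unit $i$ represent $u_i\ge1$ population units, and maximize
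\[
\sum_{i\in S}\Big\{\log(u_i\pi_i)-(u_i-1)\log\frac{u_i-1}{u_i(1-\pi_i)}\Big\}
\quad\text{subject to}\quad\sum_{i\in S}u_ir_i=T .
\]
For small $\pi_i$ and large $u_i$, the objective is close to $\sum_{i\in S}(\log u_i-\pi_iu_i)$ plus a constant, which is the Lagrangian form of EL with a bias calibration constraint. The dual function is
\[
\sum_{i\in S}\log\{1+(e^{sr_i}-1)/\pi_i\}-sT .
\]
At the true total, its exponential is a product of independent factors with mean one. This is the only property that we use, and it is also the basis of testing by betting \citep{waudby2024}.

Markov's inequality gives the critical value $\log(1/\alpha)$ for such a statistic. As in \citet{romano2000}, the Berry--Esseen inequality gives an asymptotically sharp value. For $D\ge0$, let
\[
c(D,\alpha)=\min\left[\log\frac1\alpha,\ \inf\Big\{\frac{e^Dz_\beta^2}{2}:0<\beta<\alpha,\ \ \beta+\frac{1.12\,D}{z_\beta^2\sqrt\beta}\le\alpha\Big\}\right],
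\]
where $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:crit}
Let $\xi_1,\ldots,\xi_k$ be independent, with $Ee^{\xi_i}=1$, and let each take values in an interval of length $D$. Then $\Pr\{\sum_i\xi_i>c(D,\alpha)\}\le\alpha$. Moreover, $c(D_N,\alpha_N)\to z_\alpha^2/2$ if $D_N\to0$ and $\alpha_N\to\alpha$.
\end{lemma}

The limit is computed in two steps. In the first step, each sampled unit is placed independently in a pilot sample $S_0$ with probability $\rho\in(0,1)$. Put $S_1=S\setminus S_0$ and $W=\bar w/\{(1-\rho)f_N\}$. Using only $S_0$, its outcomes and $\bx_1,\ldots,\bx_N$, we choose a function $\hat a$, a level $\varepsilon\in(0,\alpha)$ and a multiplier $s$ with
\[
0<s\le\frac1{4RW},\qquad R=1+\max_{i\le N}|\hat a(\bx_i)| .
\]

In the second step, the pilot units represent only themselves, as in the ordered estimator of \citet{raj1956}. The weights are
\[
A_i(\phi)=\begin{cases}1,&i\in S_0,\\ \{\pi_i(\phi)^{-1}-\rho\}/(1-\rho),&i\in S_1,\\ 0,&i\notin S.\end{cases}
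\]
Put $\hat\mu_j(\phi)=N^{-1}\sum_{i=1}^N\{A_i(\phi)-1\}b_j(\bx_i)$ and $t_j=\log(2^{j+1}/\varepsilon)$. For an integer $K\ge1$, we retain all parameter values that nearly satisfy the first $K$ benchmarking constraints:
\begin{equation}
\cC=\big\{\phi\in\Phi:|\hat\mu_j(\phi)|\le(2Wt_j/N)^{1/2}+Wt_j/N,\ \ j=1,\ldots,K\big\}.
\label{cset}
\end{equation}
With $r_i=y_i-\hat a(\bx_i)$ and $\hat c=c(2sRW,\alpha-\varepsilon)$, let
\begin{equation}
L(\phi)=\frac1N\left[\sum_{i=1}^N\hat a(\bx_i)+\sum_{i\in S_0}r_i+\frac1s\sum_{i\in S_1}\log\{1+A_i(\phi)(e^{sr_i}-1)\}-\frac{\hat c}{s}\right].
\label{Lphi}
\end{equation}
The proposed lower limit is
\begin{equation}
\hat\theta_L=\inf_{\phi\in\cC}L(\phi).
\label{limit}
\end{equation}
If $\cC$ is empty, the PS model is rejected and $\hat\theta_L=\infty$. Minimizing over a confidence set for the nuisance parameter is the device of \citet{berger1994}.

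\begin{theorem}\label{thm:cover}
Under Assumption~\ref{a1}, $\hat\theta_L$ satisfies (\ref{valid}) for every $N$, $\rho$ and $K$ and every first-step choice of $(\hat a,\varepsilon,s)$ as above.
\end{theorem}

Lemma~\ref{lem:crit} and Theorem~\ref{thm:cover} are proved in Appendix B.

We now specify the first step. Efficiency in the regular case calls for $\varepsilon\to0$, but this enlarges $\cC$ and would spoil the rate in other cases. We let the pilot decide, in the spirit of the identification-category selection of \citet{andrews2012}. By Theorem~\ref{thm:cover}, a wrong decision cannot affect validity.

For $n\ge8$, take $\rho=n^{-1/3}$ and $K=\lceil\log n\rceil$. Let $\tilde A_i(\phi)=1(i\in S_0)/\{\rho\pi_i(\phi)\}$ and
\begin{gather*}
\tilde\mu_j(\phi)=\frac1N\sum_{i=1}^N\{\tilde A_i(\phi)-1\}b_j(\bx_i),\qquad
\tilde\theta(\phi)=\frac1N\sum_{i=1}^N\tilde A_i(\phi)y_i,\\
\tilde\cC=\Big\{\phi\in\Phi:\max_{j\le K}|\tilde\mu_j(\phi)|\le n^{-1/4}\Big\},\qquad
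\cD=\Big\{\phi\in\tilde\cC:\tilde\theta(\phi)\le\min_{\tilde\cC}\tilde\theta+1/K\Big\}.
\end{gather*}

\emph{Case 1: $\cD$ is nonempty, lies in the interior of $\Phi$, and has diameter at most $n^{-1/6}$.} Pick $\tilde\phi\in\cD$ and define
\begin{align*}
\tilde V(a)&=\frac1N\sum_{i\in S_0}\tilde A_i(\tilde\phi)\{w(\bx_i,y_i;\tilde\phi)-f_N\}\{y_i-a(\bx_i)\}^2,\\
\tilde G(a)&=\frac1N\sum_{i\in S_0}\nabla\tilde A_i(\tilde\phi)\{y_i-a(\bx_i)\}.
\end{align*}
Let $\hat a$ minimize $\tilde V(a)+K|\tilde G(a)|$ over $\cA_K=\{\sum_{j\le K}\beta_jb_j:\sum_j|\beta_j|\le K\}$. Set $\hat\sigma^2=\tilde V(\hat a)+1/K$ and $\varepsilon=\alpha/(2K)$. All selections are made by a fixed measurable rule. The penalty makes $L(\phi)$ nearly constant near $\phi_L$, as the efficient score does in \citet{chaudhuri2011}.

\emph{Case 2: otherwise.} Set $\hat a=0$, $\hat\sigma^2=1$ and $\varepsilon=\alpha/2$.

In both cases take $s=\min\{z_\alpha f_N/(\hat\sigma\sqrt n),\,1/(4RW)\}$. None of these choices involves $J$ or $\kappa$.

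\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\kappa$ be the exponent in Lemma~\ref{lem:finite}.
\begin{enumerate}
\item[(a)] The proposed limit satisfies $\max(\theta_L-\hat\theta_L,0)=O_p(n^{-\kappa/2})$.
\item[(b)] For every sequence of valid lower limits $\check\theta$ and every $M>0$,
\[
\liminf_{N\to\infty}\Pr\big(\check\theta<\theta_L-Mn^{-\kappa/2}\big)>0 .
\]
If $\kappa<1$, the limit of the left side as $M\downarrow0$ is at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Part (b) holds under the given $(P,\phi_0)$. Thus even a valid limit designed for that particular superpopulation cannot improve on the rate of $\hat\theta_L$. In the regular case the constant is optimal as well.

\begin{theorem}\label{thm:eff}
Let Assumptions~\ref{a1} and \ref{a2} hold, and let $\theta_L$ be regular.
\begin{enumerate}
\item[(a)] With $a^*$ and $V^*$ given by (\ref{astar}),
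\begin{equation}
\hat\theta_L=\frac1N\sum_{i=1}^N\Big[a^*(\bx_i)+\frac{\delta_i}{\pi_i(\phi_L)}\{y_i-a^*(\bx_i)\}\Big]-z_\alpha\Big(\frac{V^*}{n}\Big)^{1/2}+o_p(n^{-1/2}).
\label{linear}
\end{equation}
\item[(b)] Let the population and sample be generated by $(P_{\phi_L},\phi_L)$, which is the true pair if $\Phi_I=\{\phi_0\}$. For every sequence of valid lower limits $\check\theta$ and every $t\ge0$,
\begin{equation}
\limsup_{N\to\infty}\Pr\Big(\check\theta>\theta_N-\frac t{\sqrt n}\Big)
\le\Psi\Big(\frac t{\sqrt{V^*}}-z_\alpha\Big)
=\lim_{N\to\infty}\Pr\Big(\hat\theta_L>\theta_N-\frac t{\sqrt n}\Big).
\label{uma}
\end{equation}
\end{enumerate}
\end{theorem}

Parts (a) of the two theorems are proved in Appendix C, and parts (b) in Appendix D.

Suppose that $\Phi_I=\{\phi_0\}$ and $\theta_L$ is regular, as in \citet{kim2023}. Replacing $y$ by $1-y$ replaces $a^*$ by $1-a^*$, so the upper limit $\hat\theta_U$ satisfies (\ref{linear}) with the sign of $z_\alpha$ reversed. Consequently
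\[
\sqrt n\Big(\frac{\hat\theta_L+\hat\theta_U}2-\theta_N\Big)\to N(0,V^*)\ \text{ in distribution},\qquad
n\Big(\frac{\hat\theta_U-\hat\theta_L}{2z_\alpha}\Big)^2\to V^*\ \text{ in probability}.
\]
The midpoint and length therefore provide a linearized point estimator and its variance estimator. For comparison, the linearization of the PS estimator in \citet{kim2023} has the same form, with a predictor $a$ satisfying $G(a)=0$. By (\ref{pyth}), its asymptotic variance is larger by $E\{\bar v\,(a-a^*)^2\}$.

\section{An illustrative example}

Slow rates occur even in an identified logistic model with an instrument. Let $f_N=1$, $\Phi=[-1,1]^2$ and $w(x,y;\phi)=1+\exp(-\phi_1-\phi_2y)$, with true parameter $(0,0)$. Fix an integer $k\ge2$. Let $kY$ be binomial with $k$ trials and success probability $1/2$, and let $X\in\{0,1\}$ be the parity of $kY$. Then $X$ is associated with $Y$ and is excluded from the PS model.

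Put $u=e^{-\phi_1}E(e^{-\phi_2Y})-1$. From $E\{(\pm1)^Xe^{-\phi_2Y}\}=\{(1\pm e^{-\phi_2/k})/2\}^k$ we obtain
\[
4\|m_\phi\|^2=u^2+(1+u)^2\tanh^{2k}\Big(\frac{\phi_2}{2k}\Big),\qquad
\theta(\phi)=\frac14+\frac{1+u}{2(1+e^{\phi_2/k})}.
\]
Thus $\|m_\phi\|$ has the order of $|u|+|\phi_2|^k$ on $\Phi$. It vanishes only at the true parameter, so $\phi$ and the mean $1/2$ are identified. Near the true parameter,
\[
\theta(\phi)-\frac12=\frac u4-\frac{\phi_2}{8k}+O(u^2+\phi_2^2).
\]
For every small $\phi_2$ we can choose $\phi_1$ so that $u=0$. Hence $\omega(t)$ has the order of $t^{1/k}$, and $\kappa=1/k$ for both limits.

By Theorem~\ref{thm:rate}, the proposed interval has length $O_p(n^{-1/(2k)})$, and no valid limit converges faster. Here $E(Y\mid X)=1/2$, so the Jacobian in the usual linearization is singular for every choice of calibration functions. These are the rates that \citet{rotnitzky2000} found for maximum likelihood in fully parametric models. The limit (\ref{limit}) attains them without knowing $k$ and without a model for the outcome.

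\section{Extension to multiple PS models}

\citet{kim2023} raise the use of several candidate PS models as a topic for further work. \citet{wang2023} treat this problem in data integration, with a correctly specified outcome model. Our method needs no such model.

Suppose that finitely many models of the form (\ref{model}), with a common $f_N$, satisfy Assumption~\ref{a1}. Let $\Phi$ be the disjoint union of their rectangles, whose dimensions may differ, and let $\bar w$ be a common bound. In Case 1, require $\cD$ to lie in the interior of a single rectangle.

\begin{corollary}
If at least one candidate model is correct, Theorems~\ref{thm:cover}--\ref{thm:eff} hold for this $\Phi$. If the other models contain no $\phi$ with $\|m_\phi\|=0$, then $\theta_L$, $\kappa$ and, in the regular case, the linearization (\ref{linear}) are the same as when the correct model is known.
\end{corollary}

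\begin{proof}
Inequality (\ref{finite}) and the uniform bounds of Appendix C are proved on each rectangle, and we take the largest constants. The function $\omega_J$ in Appendix A is now a maximum over finitely many rectangles and remains definable. The other arguments use only compactness of $\Phi$ and expansions inside the rectangle containing $\phi_L$. For the last assertion, $\|m_\phi\|$ is bounded away from zero on the other rectangles, so they affect neither $\Phi_I$ nor $\omega(t)$ for small $t$.
\end{proof}

\section{Concluding remarks}

For analytic PS models, valid and rate-optimal inference from a voluntary sample does not require identification or a nonsingular Jacobian. When these conditions do hold, the finite-sample guarantee costs nothing to first order.

The results have limitations. The outcome and the weights must have known bounds, which excludes Gaussian outcomes. Validity is uniform, but Theorems~\ref{thm:rate} and \ref{thm:eff} concern a fixed superpopulation, and the optimal constant is established only in the regular case. The problem (\ref{limit}) is $q$-dimensional and generally nonconvex, and validity requires its global minimum or a lower bound for it. The tuning constants were chosen to keep the proofs short, and we have not studied numerical performance. Finally, Lemma~\ref{lem:finite} uses the finite dimension of $\phi$ and does not cover semiparametric PS models.

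\section*{Appendix}

Throughout, $C$ denotes a finite constant that may depend on the model and on $(P,\phi_0)$ and may change from line to line.

\subsection*{A. Proof of Lemma~\ref{lem:finite}}

We use two standard facts.
\begin{enumerate}
\item[(F1)] The ring of germs of holomorphic functions at a point of $\mathbb C^q$ is a Noetherian local ring \citep{gunning1965}. By Krull's intersection theorem, each ideal $I$ therefore satisfies $I=\bigcap_k(I+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal.
\item[(F2)] Call a set definable if it is obtained from semialgebraic sets, and from graphs of real analytic functions restricted to compact rectangles within their domains, by finitely many products, Boolean operations and projections. A function on $(0,1]$ with definable graph either vanishes for all small $t$ or is asymptotic to $c_0t^r$ as $t\downarrow0$, with $c_0\ne0$ and $r$ rational \citep{dries1986,dries1996}.
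\end{enumerate}

For $b\in L^2(P_X)$, let $\mu_b(\phi)=E\{(w_\phi/w_0-1)b(X)\}$. This function is holomorphic on $\cO$ and linear in $b$, and $\sup_{\cO}|\mu_b|\le C\|b\|$. On $\Phi$ it equals $E(m_\phi b)$, which gives the first inequality in (\ref{finite}).

Fix $\phi^*\in\Phi$, and let $I$ be the ideal generated by the germs of $\mu_1,\mu_2,\ldots$ at $\phi^*$. By (F1), it is generated by $\mu_1,\ldots,\mu_J$ for some $J$. A germ belongs to $I+\mathfrak m^k$ exactly when its Taylor polynomial of degree $k-1$ lies in a certain finite-dimensional linear space. The Taylor coefficients of $\mu_b$ are continuous in $b$, by Cauchy's estimates. Hence $\{b:\mu_b\in I\}$ is a closed linear subspace of $L^2(P_X)$. It contains every $b_j$, so it is the whole space.

Each $\mu_b$ can thus be written near $\phi^*$ as $\sum_{j\le J}g_j\mu_j$ with holomorphic $g_j$. It follows that the sets
\[
F_k=\Big\{b:|\mu_b(\phi)|\le k\max_{j\le J}|\mu_j(\phi)|\text{ for all }\phi\in\Phi\text{ with }|\phi-\phi^*|\le1/k\Big\}
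\]
cover $L^2(P_X)$. They are closed, convex and symmetric. By Baire's theorem, some $F_k$ contains a ball of radius $\eta>0$ about zero. Taking the supremum over this ball gives
\[
\eta\|m_\phi\|\le k\max_{j\le J}|\mu_j(\phi)|\qquad(\phi\in\Phi,\ |\phi-\phi^*|\le1/k).
\]
Finitely many such neighborhoods cover $\Phi$, which proves (\ref{finite}).

Now let $\omega_J(t)=\max\{\theta_L-\theta(\phi):\phi\in\Phi,\ \max_{j\le J}|\mu_j(\phi)|\le t\}$. This function is nonnegative. It is definable because $\theta(\cdot),\mu_1,\ldots,\mu_J$ are real analytic near $\Phi$. By (\ref{finite}), the common zero set of $\mu_1,\ldots,\mu_J$ in $\Phi$ is $\Phi_I$, so compactness gives $\omega_J(t)\to0$ as $t\downarrow0$. By (F2), either $\omega_J$ vanishes near zero, and we put $\kappa=1$, or $\omega_J(t)\sim c_0t^r$ with $c_0>0$ and rational $r>0$, and we put $\kappa=\min(r,1)$. Finally, (\ref{finite}) gives $\omega_J(t/C)\le\omega(t)-t\le\omega_J(t)$, which proves the second assertion. \qed

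\subsection*{B. Proofs of Lemma~\ref{lem:crit} and Theorem~\ref{thm:cover}}

\emph{Proof of Lemma~\ref{lem:crit}.} Put $\Lambda=\sum_i\xi_i$ and $\sigma^2=\Var(\Lambda)$. Markov's inequality gives $\Pr\{\Lambda>\log(1/\alpha)\}\le\alpha$.

Let $\psi_i(t)=\log Ee^{t\xi_i}$. For $t\in[0,1]$, $\psi_i''(t)$ is the variance of $\xi_i$ under a tilted law with density at least $e^{-D}$, so $\psi_i''(t)\ge e^{-D}\Var(\xi_i)$. Since $\psi_i(0)=\psi_i(1)=0$, Taylor's formula gives $-E\xi_i\ge e^{-D}\Var(\xi_i)/2$. Therefore $\Lambda>e^Dz_\beta^2/2$ implies
\[
\Lambda-E\Lambda>\tfrac12(e^Dz_\beta^2+e^{-D}\sigma^2)\ge\max(z_\beta\sigma,\ z_\beta^2/2).
\]
If $\sigma\le z_\beta^2\sqrt\beta/2$, this event has probability at most $\beta$ by Chebyshev's inequality. Otherwise we use the Berry--Esseen inequality for independent summands, which bounds the error of the normal approximation by $0.56\,\sigma^{-3}\sum_iE|\xi_i-E\xi_i|^3$ \citep{shevtsova2010}. The probability is then at most
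\[
\beta+0.56\,D/\sigma\le\beta+1.12\,D/(z_\beta^2\sqrt\beta).
\]
Each threshold in the definition of $c(D,\alpha)$ is thus exceeded with probability at most $\alpha$. By monotone convergence, so is their infimum.

We have $c(D,\alpha)\ge z_\alpha^2/2$, because $\alpha\le e^{-z_\alpha^2/2}$ and $z_\beta>z_\alpha$. Every fixed $\beta<\alpha$ is eventually admissible in the definition of $c(D_N,\alpha_N)$. Letting $\beta\uparrow\alpha$ proves the convergence. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:cover}.} Condition on the population and on $S_0$. Then $\hat a$, $\varepsilon$ and $s$ are fixed, and the $\delta_i$ with $i\notin S_0$ are independent Bernoulli variables with means
\[
\pi_i^\circ=\frac{(1-\rho)\pi_i(\phi_0)}{1-\rho\pi_i(\phi_0)}\ge\frac1W .
\]
For these units $A_i(\phi_0)=\delta_i/\pi_i^\circ$. Hence $N\hat\mu_j(\phi_0)=\sum_{i\notin S_0}(\delta_i/\pi_i^\circ-1)b_j(\bx_i)$ is a sum of independent centered terms bounded by $W$, with total variance at most $NW$. Bernstein's inequality gives
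\begin{equation}
\Pr(\phi_0\notin\cC\mid\text{population},S_0)\le\sum_{j\ge1}2e^{-t_j}=\varepsilon .
\label{cover}
\end{equation}

Since $|r_i|\le R$ and $sRW\le1/4$, for every $A\in[1,W]$ we have
\[
|A(e^{sr_i}-1)|\le1.2\,sRW\le0.3,\qquad |\log\{1+A(e^{sr_i}-1)\}|\le2sRW.
\]
In particular, $L(\phi)$ is well defined on $\Phi$. For $i\notin S_0$ put
\[
\xi_i=\log\{1+\delta_i(e^{sr_i}-1)/\pi_i^\circ\}-sr_i .
\]
Then $Ee^{\xi_i}=1$, the two values of $\xi_i$ differ by at most $2sRW$, and
\[
Ns\{L(\phi_0)-\theta_N\}=\sum_{i\notin S_0}\xi_i-\hat c .
\]
By Lemma~\ref{lem:crit}, $L(\phi_0)>\theta_N$ has conditional probability at most $\alpha-\varepsilon$. If $\hat\theta_L>\theta_N$, then either this event occurs or $\phi_0\notin\cC$. Adding (\ref{cover}) and averaging over $S_0$ proves (\ref{valid}). \qed

\subsection*{C. Proofs of Theorems~\ref{thm:rate}(a) and \ref{thm:eff}(a)}

Both statements involve only the observed data and the pilot randomization. We may therefore replace $(P,\phi_0)$ by an observationally equivalent pair and assume that $\phi_0$ minimizes $\theta(\phi)$ on $\Phi_I$. Assumption~\ref{a2} is preserved, because $w_\phi/w_0$ is bounded away from zero and infinity.

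\medskip
\emph{Step 1: uniform bounds.} For $H$ holomorphic on $\cO$, the mean value inequality and Cauchy's estimates give $\sup_\Phi(|H|^2+|\nabla H|^2)\le C\int_{\cO}|H|^2$. Let $Z_1,\ldots,Z_N$ be independent copies of a bounded random holomorphic function on $\cO$, and take $H=N^{-1}\sum_i(Z_i-EZ_i)$. By Fubini's theorem,
\begin{equation}
E\sup_\Phi(|H|^2+|\nabla H|^2)\le\frac CN\sup_{\phi\in\cO}E|Z_1(\phi)|^2 .
\label{maximal}
\end{equation}
The second moments of $A_i$ and $f_NA_i(A_i-1)$ are at most $C/f_N$ on $\cO$, and that of $\tilde A_i$ is at most $C/(\rho f_N)$. Given $(\bx_i,y_i)$, both $A_i(\phi)$ and $\tilde A_i(\phi)$ have mean $w_\phi/w_0$. Define
\begin{align*}
\hat\theta(\phi;a)&=\frac1N\sum_{i=1}^N\big[a(\bx_i)+A_i(\phi)\{y_i-a(\bx_i)\}\big],\\
\hat V(\phi;a)&=\frac{f_N}N\sum_{i=1}^NA_i(\phi)\{A_i(\phi)-1\}\{y_i-a(\bx_i)\}^2 .
\end{align*}
For nonrandom $(\phi,a)$,
\begin{equation}
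E\hat\theta(\phi;a)=\theta(\phi)-E(m_\phi a),\qquad
E\hat V(\phi;a)=E\Big\{\frac{(w_\phi-\rho f_N)(w_\phi-f_N)}{(1-\rho)w_0}(Y-a)^2\Big\}.
\label{means}
\end{equation}
By (\ref{maximal}), the following statements hold uniformly in $\phi\in\Phi$.
\begin{enumerate}
\item[(U1)] The quantities $\hat\theta(\phi;0)$, $\hat V(\phi;0)$ and $\hat\mu_j(\phi)$, $j\le J$, differ from their means by $O_p(n^{-1/2})$.
\item[(U2)] Uniformly in $a\in\cA_K$, the quantities $\hat\theta(\phi;a)$, $\nabla\hat\theta(\phi;a)$ and $\hat V(\phi;a)$ differ from their means by $O_p(K^3n^{-1/2})$. In the regular case, so does $N^{-1}\sum_i(a-a^*)^2(\bx_i)$.
\item[(U3)] Uniformly in $j\le K$ and $a\in\cA_K$, the quantities $\tilde\mu_j(\phi)$, $\tilde\theta(\phi)$, $\tilde V(a)$ and $\tilde G(a)$, the last two with $\phi$ in place of $\tilde\phi$, differ from their means by $O_p(K^3n^{-1/3})$.
\end{enumerate}
For (U2) and (U3), expand $a$ in $b_1,\ldots,b_K$. Each deviation is then a linear combination of at most $(K+1)^2$ functions covered by (\ref{maximal}), with coefficients whose absolute values sum to at most $(K+1)^2$. Taking the maximum of these functions costs a further factor $K+1$.

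\medskip
\emph{Step 2: expansion of $L(\phi)$.} For $A\ge1$ and $A|u|\le1/4$,
\[
\log\{1+A(e^u-1)\}=Au-\tfrac12A(A-1)u^2+O(A^3|u|^3),
\]
with an absolute constant. Put $\lambda=Ns/\sqrt n$. Since $|S_1|=O_p(n)$ and $W=O(1/f_N)$, we obtain, uniformly in $\phi\in\Phi$,
\begin{equation}
L(\phi)=\hat\theta(\phi;\hat a)-\frac1{\sqrt n}\Big\{\frac\lambda2\hat V(\phi;\hat a)+\frac{\hat c}\lambda\Big\}+O_p\Big(\frac{\lambda^2R^3}n\Big).
\label{expand}
\end{equation}
In both cases $R\le K+1$ and $0<\hat c\le\log(2/\alpha)$.

\medskip
\emph{Step 3: the pilot selects the right case.} Eventually $K\ge J$. By (U3) and (\ref{finite}), with probability tending to one,
\[
\{\phi:\|m_\phi\|\le n^{-1/4}/2\}\subset\tilde\cC\subset\{\phi:\|m_\phi\|\le Cn^{-1/4}\}.
\]
Lemma~\ref{lem:finite} and (U3) then give $\min_{\tilde\cC}\tilde\theta=\theta_L+O_p(n^{-\kappa/4})=\theta_L+o_p(1/K)$. Thus, with probability tending to one,
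\begin{equation}
\Big\{\|m_\phi\|\le\frac{n^{-1/4}}2,\ \theta(\phi)\le\theta_L+\frac1{2K}\Big\}\subset\cD\subset
\Big\{\|m_\phi\|\le Cn^{-1/4},\ \theta(\phi)\le\theta_L+\frac2K\Big\}.
\label{sandwich}
\end{equation}
Also, with $\bar\bd$ evaluated at $\phi_0$, we have $m_\phi=(\phi-\phi_0)'\bar\bd+O(|\phi-\phi_0|^2)$ uniformly in $\bx$.

Suppose that $\theta_L$ is regular. Compactness and condition (i) show that
\begin{equation}
\|m_{\phi^{(k)}}\|\to0\ \text{ and }\ \limsup_k\theta(\phi^{(k)})\le\theta_L\quad\Longrightarrow\quad\phi^{(k)}\to\phi_0 .
\label{separate}
\end{equation}
Condition (ii) gives
\begin{equation}
|\phi-\phi_0|\le C\|m_\phi\|\quad\text{for $\phi$ near $\phi_0$}.
\label{local}
\end{equation}
The right side of (\ref{sandwich}) therefore lies within $Cn^{-1/4}$ of $\phi_0$ for large $N$. Hence Case 1 occurs with probability tending to one, and $\tilde\phi-\phi_0=O_p(n^{-1/4})$.

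Suppose that $\theta_L$ is not regular. The left side of (\ref{sandwich}) contains every minimizer of $\theta(\phi)$ on $\Phi_I$. If there are two minimizers, or one on the boundary, this excludes Case 1 for large $N$. Otherwise $\phi_0$ is interior and $e'\bar\bd=0$ almost surely for some unit vector $e$. For $\phi=\phi_0+2n^{-1/6}e$, we then have $\|m_\phi\|=O(n^{-1/3})$ and $\theta(\phi)=\theta_L+O(n^{-1/6})$. Both $\phi$ and $\phi_0$ belong to the left side of (\ref{sandwich}) for large $N$, so the diameter condition fails. Hence Case 2 occurs with probability tending to one.

\medskip
\emph{Step 4: the rate when $\theta_L$ is not regular.} In Case 2, $\hat a=0$, $R=1$, $\varepsilon=\alpha/2$, and $\lambda=z_\alpha$ for large $N$. By (\ref{expand}) and (U1),
\[
\sup_{\phi\in\Phi}|L(\phi)-\theta(\phi)|=O_p(n^{-1/2}).
\]
The first $J$ thresholds in (\ref{cset}) are $O(n^{-1/2})$. By (U1) and (\ref{finite}), $\|m_\phi\|=O_p(n^{-1/2})$ uniformly over $\phi\in\cC$. Lemma~\ref{lem:finite} gives $\theta(\phi)\ge\theta_L-O_p(n^{-\kappa/2})$ uniformly over $\cC$. This proves Theorem~\ref{thm:rate}(a) when $\theta_L$ is not regular. From now on, $\theta_L$ is regular and we work in Case 1.

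\medskip
\emph{Step 5: convergence of $\hat a$.} Let $V_N(a)=E\{(w_0-f_N)(Y-a)^2\}$. Since $w_0-f\ge\underline w-1$, we have $V_N(a)/V(a)\to1$ uniformly in $a$. By (U3) and $\tilde\phi-\phi_0=O_p(n^{-1/4})$,
\[
\sup_{a\in\cA_K}\big\{|\tilde V(a)-V_N(a)|+K|\tilde G(a)-G(a)|\big\}=o_p(1).
\]
By condition (ii), the continuous linear map $a\mapsto E(\bd\,a)$ sends $L^2(P_X)$ onto $\mathbb R^q$. It therefore also sends the dense span of the $b_j$ onto $\mathbb R^q$. We can thus approximate $a^*$ by an element of this span and then restore $G=0$ by a small correction from a fixed $q$-dimensional subspace of the span. For each $\eta>0$, this gives a finite linear combination $a_\eta$ with $G(a_\eta)=0$ and $V(a_\eta)\le V^*+\eta$.

Eventually $a_\eta\in\cA_K$. Comparing $\hat a$ with $a_\eta$, and using that $\eta$ is arbitrary, we get
\[
V_N(\hat a)+K|G(\hat a)|\le V^*+o_p(1).
\]
Together with (\ref{pyth}), this yields
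\begin{equation}
G(\hat a)=O_p(1/K),\qquad\|\hat a-a^*\|=o_p(1),\qquad\hat\sigma^2=V^*+o_p(1).
\label{ahat}
\end{equation}
In particular $sRW=O_p(K/\sqrt n)$, so $\lambda=z_\alpha/\hat\sigma$ with probability tending to one. Since $\varepsilon\to0$, Lemma~\ref{lem:crit} gives $\hat c=z_\alpha^2/2+o_p(1)$.

\medskip
\emph{Step 6: minimization over $\cC$.} The first $J$ thresholds in (\ref{cset}) are now $O(\zeta_N)$, where $\zeta_N=\{(\log K)/n\}^{1/2}$. As in Step 4, $\|m_\phi\|=O_p(\zeta_N)$ uniformly over $\cC$. By (\ref{means}), (\ref{expand}) and (U2), $L(\phi)=\theta(\phi)+o_p(1)$ uniformly over $\cC$.

By (\ref{cover}), $\phi_0\in\cC$ with probability tending to one. A minimizer $\hat\phi$ of $L$ on the compact set $\cC$ therefore satisfies $\theta(\hat\phi)\le\theta_L+o_p(1)$. Now (\ref{separate}) and (\ref{local}) give $\hat\phi-\phi_0=O_p(\zeta_N)$.

For $a\in\cA_K$, the function $E\hat\theta(\phi;a)$ has gradient $G(a)$ at $\phi_0$ and second derivatives of order $K$. By (U2) and (\ref{ahat}), on the segment joining $\phi_0$ and $\hat\phi$,
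\[
\nabla\hat\theta(\phi;\hat a)=G(\hat a)+O_p(K\zeta_N+K^3n^{-1/2})=O_p(1/K).
\]
Hence $\hat\theta(\hat\phi;\hat a)-\hat\theta(\phi_0;\hat a)=O_p(\zeta_N/K)=o_p(n^{-1/2})$. Also $\hat V(\hat\phi;\hat a)=V^*+o_p(1)$, by (U2), (\ref{means}) and (\ref{ahat}). Substitution in (\ref{expand}) gives
\begin{equation}
\hat\theta_L=\hat\theta(\phi_0;\hat a)-z_\alpha(V^*/n)^{1/2}+o_p(n^{-1/2}).
\label{almost}
\end{equation}

\medskip
\emph{Step 7: linearization.} Given the population and $S_0$, the difference
\[
\hat\theta(\phi_0;\hat a)-\hat\theta(\phi_0;a^*)=-\frac1N\sum_{i\notin S_0}\Big(\frac{\delta_i}{\pi_i^\circ}-1\Big)(\hat a-a^*)(\bx_i)
\]
has mean zero and variance at most $WN^{-2}\sum_i(\hat a-a^*)^2(\bx_i)$. This variance is $o_p(1/n)$, by (U2) and (\ref{ahat}). Next, given the population, the variables $A_i(\phi_0)-\delta_i/\pi_i(\phi_0)$ are independent and centered, with variance at most $C\rho/f_N$. Replacing $A_i(\phi_0)$ by $\delta_i/\pi_i(\phi_0)$ in $\hat\theta(\phi_0;a^*)$ therefore changes it by $O_p\{(\rho/n)^{1/2}\}$. With (\ref{almost}), this proves (\ref{linear}).

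The average in (\ref{linear}) has mean $\theta_L$ and variance $O(1/n)$. Since $\kappa\le1$, Theorem~\ref{thm:rate}(a) also holds in the regular case. \qed

\subsection*{D. Proofs of Theorems~\ref{thm:rate}(b) and \ref{thm:eff}(b)}

Integrating (\ref{valid}) shows that $\Pr(\check\theta>\theta_N)\le\alpha$ when the population is drawn from any law $Q$ and the sample is selected with any $\phi\in\Phi$.

\medskip
\emph{Proof of Theorem~\ref{thm:rate}(b).} Fix $B>0$, put $t=Bn^{-1/2}$, and let $\phi$ attain the maximum in (\ref{modulus}). Define
\[
\rd Q^0=\frac{w_\phi/w_0}{1+m_\phi(\bx)}\,\rd P,\qquad \nu(\bx)=E_{Q^0}(Y\mid X=\bx),\qquad
\rd Q=[1-C_1t\{y-\nu(\bx)\}]\,\rd Q^0 .
\]
The density $\rd Q^0/\rd P$ is bounded below uniformly in $\phi$. By Assumption~\ref{a2}, we can fix $C_1$, independent of $N$ and $B$, such that $C_1E\{\Var_{Q^0}(Y\mid X)\}\ge2$. For large $N$, $Q$ is a probability law with marginal $P_X$. Since $E_{Q^0}Y=\theta(\phi)-E(\nu m_\phi)\le\theta(\phi)+t$, we have
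\begin{equation}
E_QY\le\theta(\phi)-t=\theta_L-\omega(t)\le\theta_L-c_0B^\kappa n^{-\kappa/2},
\label{shift}
\end{equation}
where $c_0>0$ comes from Lemma~\ref{lem:finite}.

Compare the observed data of one unit under $(Q,\phi)$ and $(P,\phi_0)$, and write $\pi=f_N/w_0$. On $\{\delta=1\}$, the likelihood ratio is
\[
\ell=\frac{1-C_1t(y-\nu)}{1+m_\phi},\qquad\text{and}\qquad|\ell-1|\le C(t+|m_\phi|).
\]
On $\{\delta=0\}$, it is $\{1-E(\pi\ell\mid X)\}/\{1-E(\pi\mid X)\}$. As $\pi\le f_N/\underline w$, this ratio differs from one by at most $Cf_N(t+|m_\phi|)$. The chi-squared divergence for one unit is thus at most $Cf_Nt^2=CB^2/N$. The likelihood ratio for all $N$ units has second moment at most $e^{CB^2}$, with $C$ independent of $B$.

Let $\mathcal E=\{\check\theta<\theta_L-Mn^{-\kappa/2}\}$, and choose $B$ with $c_0B^\kappa>M+2$. Under $Q$, Chebyshev's inequality gives $\theta_N\le E_QY+2N^{-1/2}$ with probability at least $15/16$. Since $N^{-1/2}\le n^{-\kappa/2}$, validity and (\ref{shift}) give $\Pr_{Q,\phi}(\mathcal E)\ge15/16-\alpha>1/4$. By the Cauchy--Schwarz inequality,
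\[
\Pr\nolimits_{P,\phi_0}(\mathcal E)\ge e^{-CB^2}/16 .
\]

If $\kappa<1$, choose $B$ instead with $c_0B^\kappa=2M$. Now $\theta_N-E_QY=o_p(n^{-\kappa/2})$ under $Q$, so $\Pr_{Q,\phi}(\mathcal E)\ge1-\alpha-o(1)$. The total variation distance between the two laws of the observed data is at most $(e^{CB^2}-1)^{1/2}$, which tends to zero as $M\downarrow0$. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:eff}(b).} Write $(P,\phi_0)$ for $(P_{\phi_L},\phi_L)$. By (\ref{linear}),
\[
\sqrt n(\hat\theta_L-\theta_N)=\frac{\sqrt n}N\sum_{i=1}^N\Big\{\frac{\delta_i}{\pi_i(\phi_0)}-1\Big\}\{y_i-a^*(\bx_i)\}-z_\alpha\sqrt{V^*}+o_p(1).
\]
The scaled summands are independent, centered and uniformly $O(n^{-1/2})$, with total variance $V_N(a^*)\to V^*$. The central limit theorem gives the equality in (\ref{uma}).

For the inequality, define $v_N,\gamma_N,a_N^*,V_N^*$ as in (\ref{astar}) with $f_N$ in place of $f$. These are uniformly bounded, and $V_N^*\to V^*$. Put $r=Y-a_N^*(X)$ and $g=v_Nr+\gamma_N'\bd$. By (\ref{foc}), $E(g\mid X)=0$ and $E(gY)=E(gr)=V_N^*$. Fix $t'>t$, and let
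\[
\tau=\frac{t'}{V_N^*\sqrt n},\qquad\rd Q=(1-\tau g)\,\rd P .
\]
For large $N$, $Q$ is a probability law with marginal $P_X$, and $E_QY=E_PY-t'/\sqrt n$. With $\pi=f_N/w_0$, consider two selection mechanisms for a population drawn from $Q$:
\[
\pi^{(0)}=\frac{f_N}{w_{\phi_0-\tau\gamma_N}},\qquad\pi^{(1)}=\frac\pi{1-\tau g}.
\]
Let $\Pr_0$ and $\Pr_1$ denote the resulting joint laws of the population and the sample. The first mechanism belongs to the model for large $N$, so $\Pr_0(\check\theta>\theta_N)\le\alpha$.

Taylor expansion gives $\pi^{(1)}-\pi^{(0)}=\pi\{\tau v_Nr+O(\tau^2)\}$ uniformly. The likelihood ratio of $\Pr_1$ to $\Pr_0$ is $\prod_i(1+u_i)$, where
\[
u_i=\frac{(\delta_i-\pi_i^{(0)})(\pi_i^{(1)}-\pi_i^{(0)})}{\pi_i^{(0)}(1-\pi_i^{(0)})}.
\]
Under $\Pr_0$, the $u_i$ are independent, centered and uniformly $O(\tau)$. Since $\pi/(1-\pi)=f_N/v_N$,
\[
NE_0u_1^2=n\tau^2E(v_Nr^2)+o(1)\to t'^2/V^* .
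\]
The log likelihood ratio thus converges under $\Pr_0$ to a normal law with variance $t'^2/V^*$ and mean minus half this variance. The Neyman--Pearson lemma and Le Cam's third lemma give
\begin{equation}
\limsup_{N\to\infty}\Pr\nolimits_1(\check\theta>\theta_N)\le\Psi\big(t'/\sqrt{V^*}-z_\alpha\big).
\label{np}
\end{equation}

It remains to transfer this bound to $(P,\phi_0)$. Because $\pi^{(1)}\rd Q=\pi\,\rd P$ and $Q_X=P_X$, the observed data have the same law under $\Pr_1$ as under $(P,\phi_0)$. Given $X$ and $\delta=0$, the two conditional laws of $Y$ have density ratio $1-\tau g/(1-\pi)=1+O(\tau)$. We can therefore couple the two populations, independently across units, so that the observed data coincide and each unobserved outcome differs with probability $O(\tau)$.

Let $\theta_N^{(1)}$ be the mean of the coupled population with law $\Pr_1$. Then $\theta_N^{(1)}-\theta_N$ has mean $-t'/\sqrt n$ and variance $O(\tau/N)=o(1/n)$. With probability tending to one, $\theta_N^{(1)}<\theta_N-t/\sqrt n$, and $\check\theta$ is the same for both populations. Hence the left side of (\ref{uma}) is at most the right side of (\ref{np}). Letting $t'\downarrow t$ completes the proof. \qed

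\end{document}
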